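\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Lt}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\NEXP}{\textsf{NEXPTIME}}
\newcommand{\sg}{\Sigma_{\mathrm{sg}}}
\DeclareMathOperator{\simi}{sim}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Graded comparabilities and embedded dependencies:\\
robust finite implication is unrestricted implication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dependency theory has two notions of implication.
Implication over finite relations is the relevant one for databases, but it has no complete proof procedure.
Unrestricted implication, which also takes infinite relations into account, is captured by the chase.
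We show that this gap closes when equality is approximate.
We consider arbitrary constant-free embedded dependencies over one relation scheme.
Equality is replaced by a comparability, which ranges over all reflexive and symmetric functions that take values in a finite chain and are transitive up to one step of the chain.
An implication is robust if, on finite relations, a loss of one step in each premise costs a bounded number of steps in the conclusion.
We prove that the robust implications are exactly the unrestricted ones, and we obtain the same result for errors measured in arbitrary metric spaces.
If exact transitivity is required instead, robust implication is not recursively enumerable.
This yields a dichotomy over all continuous triangular norms.
The proof relies on a class of dependencies over arbitrary finite lattices, containing abstract functional dependencies, for which implication has finite counter-examples and is \NEXP-complete.
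\end{abstract}

\section{Introduction}

Which inferences between database constraints remain correct when values are only approximately equal?
Query optimizers and design tools make such inferences with exact equality, and the results are then applied to imprecise data.

Nourine, Petit and Vilmin \cite{NPV} proposed to make the meaning of equality part of the scheme.
A \emph{comparability function} sends two values to an element of an \emph{abstract lattice}, and a \emph{reality} chooses the threshold above which they count as equal.
They developed this framework for functional dependencies (FDs).
In particular, they proved that the extended Armstrong axioms are sound and complete when comparabilities are reflexive.

Beyond FDs, completeness already fails with exact equality.
The usual constraints, among which inclusion, multivalued and join dependencies, are \emph{embedded dependencies}.
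Their standard proof procedure is the chase.
It derives $\sigma$ from $\Sigma$ exactly when $\sigma$ holds in all models of $\Sigma$, infinite ones included \cite{AHV,BV}.
Finite relations satisfy more implications, and these are not recursively enumerable, even for functional and inclusion dependencies \cite{CV,Mit}.
The established way of recovering completeness is to restrict the shape of the dependencies \cite{BGO,GM,Ros}.

In this paper we put no restriction on their shape, and we relax equality instead.
We show that the implications which survive on finite relations are precisely those that the chase derives.
Thus every implication that relies on finiteness can be destroyed by arbitrarily small errors in its premises, for a suitable choice of comparability.
This also characterizes unrestricted implication in terms of finite relations only.

\paragraph{Contributions.}
Throughout, dependencies are constant-free and concern one relation scheme.
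Comparability functions are reflexive and symmetric.
An implication has to hold for every comparability function of the stated kind.
\begin{itemize}
\item For chain-valued comparabilities that are transitive up to one step, we prove that robust implication on finite relations coincides with classical unrestricted implication (Theorem~\ref{thm:main}).
This is our main result.
In metric terms, small errors in the premises force a proportionally small error in the conclusion if and only if the chase derives the conclusion (Corollary~\ref{cor:metric}).
\item We show that with exact transitivity, robust implication is not recursively enumerable, even for a fixed set of premises on three attributes (Theorem~\ref{thm:trans}).
We then classify the continuous triangular norms: the chase is complete if the idempotents do not accumulate at $1$, and no effective sound and complete procedure exists otherwise (Theorem~\ref{thm:tnorm}).
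\item As a tool, we extend abstract FDs to embedded dependencies over any finite lattice.
For \emph{lossy} sets, defined by an acyclicity condition on thresholds, finite and unrestricted implication agree and are \NEXP-complete (Theorem~\ref{thm:lossy}).
\end{itemize}

\paragraph{Paper organization.}
Section~\ref{sec:nutshell} illustrates the results, and Section~\ref{sec:prelim} fixes notation.
Lossy sets are studied in Section~\ref{sec:lossy}.
Section~\ref{sec:robust} contains the main theorem and the dichotomy.
We discuss earlier work in Section~\ref{sec:related} and open questions in Section~\ref{sec:conclusion}.
Three lemmas are proved in the appendix.

\section{Results in a nutshell}
\label{sec:nutshell}

\begin{example}[Running example]
A relation records the state $A$ of a device and its next state $B$.
The device is deterministic, that is $A\to B$.
Moreover, every state has a predecessor: each $A$-value is also a $B$-value.
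Let $\Sigma$ consist of these two dependencies.
In a finite model of $\Sigma$ the two columns have the same number of values, so $B\to A$ holds.
In an infinite model it may fail, and the chase does not derive it.
Examples of this kind go back to \cite{CFP}.
\end{example}

Suppose now that states are compared on a scale $0<1<\dots<n$.
We allow each dependency to lose one step: if its body holds at level $i$, its head has to hold at level $i-1$.

\begin{example}[Continued]
Let the states be the binary words of length $n$, compared by the length of their longest common prefix.
Take all tuples $(w_1\cdots w_n,\ w_2\cdots w_n0)$.
Two tuples that agree on $A$ at level $i$ agree on $B$ at level $i-1$.
Every $A$-value agrees with some $B$-value at level $n-1$.
However, the states $00\cdots0$ and $10\cdots0$ have the same successor and compare at level $0$.
So $B\to A$ fails in every reality, however long the scale is.
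\end{example}

We will prove that the same happens for every implication that the chase does not derive.
The example is misleading in one respect, since comparison of prefixes is transitive at each level.
Transitive counter-examples do not exist in general.

\begin{example}\label{ex:monoid}
In a finite monoid, $ab=1$ implies $ba=1$.
This is an implication between dependencies on the multiplication table, and it fails in some infinite monoids.
By Theorem~\ref{thm:main}, there are finite tables that satisfy the premises up to one step and in which $ba$ and $1$ compare at level $0$.
By the proof of Theorem~\ref{thm:trans}, their comparability cannot be transitive once $n\ge5$.
\end{example}

The idea of the main proof is that a derivation which loses a step at each inference must be short.
It is therefore enough to choose witnesses for the existential quantifiers inside a finite set, in such a way that no short derivation notices that the set is finite.

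\section{Preliminaries}
\label{sec:prelim}

\paragraph{Relational model.}
Fix a finite relation scheme $R$.
A tuple is a map from $R$ to a domain $D$, and a relation is a set of tuples.
Relations may be infinite, whereas sets of dependencies are always finite.
An \emph{embedded dependency} is a sentence
\begin{equation}\label{eq:dep}
\forall t_1\cdots\forall t_p\ \bigl(\varphi(t_1,\dots,t_p)\to
\exists s_1\cdots\exists s_q\ \psi(t_1,\dots,t_p,s_1,\dots,s_q)\bigr),
\end{equation}
with $p\ge1$ and $q\ge0$, whose variables range over the tuples of the relation.
The \emph{body} $\varphi$ and the \emph{head} $\psi$ are possibly empty conjunctions of equalities $t[A]=t'[B]$.
This is the tuple form of constant-free tuple- and equality-generating dependencies \cite{AHV}.
A \emph{match} of a conjunction is an assignment of tuples that makes it true.

We write $\Sigma\models\sigma$ if every relation, finite or not, that satisfies $\Sigma$ satisfies $\sigma$.
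This \emph{unrestricted implication} is undecidable, and the chase is sound and complete for it \cite{AHV,BV}.

\paragraph{Lattices, comparabilities.}
Let $\Lt$ be a finite lattice.
A \emph{comparability function} is a symmetric map $f\colon D\times D\to\Lt$ such that $f(u,u)$ is always the top of $\Lt$.
An \emph{$\Lt$-relation} is a relation together with such a function.
For $x\in\Lt$, we write $u\approx_x v$ if $f(u,v)\ge x$.
When $x$ is not the bottom, $\approx_x$ is equality in the reality with threshold $x$.

\paragraph{Algebras.}
A signature is a finite set of function symbols, including at least one constant.
An algebra $M$ interprets each symbol $F$ by an operation $F^M$.
The algebra of ground terms is denoted by $\T$.
An \emph{entry} of $M$ is a list $(F,a_1,\dots,a_p)$, where $F$ has arity $p\ge0$ and the \emph{arguments} $a_i$ are in $M$.
Its \emph{value} is $F^M(a_1,\dots,a_p)$.
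A map $\omega\colon M\to\T$ \emph{respects} this entry if
\[
\omega(F^M(a_1,\dots,a_p))=F(\omega(a_1),\dots,\omega(a_p)).
\]

\section{Embedded dependencies over abstract lattices}
\label{sec:lossy}

\subsection{Defining the dependencies}

\begin{definition}[abstract embedded dependency]
An \emph{abstract embedded dependency} (AED) over $\Lt$ is a sentence of the form \eqref{eq:dep} whose body and head are conjunctions of \emph{comparisons} $t[A]\approx_x t'[B]$.
Each comparison has its own \emph{threshold} $x\in\Lt$.
An AED is an \emph{abstract FD} if $p=2$, $q=0$, and all its comparisons have the form $t_1[A]\approx_x t_2[A]$.
\end{definition}

\begin{remark}
In \cite{NPV}, each attribute $A$ has its own lattice $\Lt_A$ and function $f_A$.
We use a single function so that different attributes can be compared.
The attribute-wise setting with reflexive functions is recovered by taking $\Lt=\prod_A\Lt_A$.
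A threshold of $\Lt_A$ is padded with bottoms, and $f_A$ is the $A$-component of $f$.
Surjectivity, which is assumed in \cite{NPV}, can be obtained by adding unused values to the domain.
\end{remark}

\begin{definition}[lossy set]
For $x,y\in\Lt$, we say that $y$ \emph{feeds} $x$ if there is $z\in\Lt$ with $x\nleq z$ and $x\le y\vee z$.
For a set $\Sigma$ of AEDs, the digraph $G(\Sigma)$ has an arc from $\delta$ to $\delta'$ if some threshold in the head of $\delta$ feeds some threshold in the body of $\delta'$.
The set $\Sigma$ is \emph{lossy} if every cycle of $G(\Sigma)$, loops included, consists of abstract FDs.
\end{definition}

In a chain with bottom $0$, $y$ feeds $x$ if and only if $0<x\le y$.
Every set of abstract FDs is lossy.
A lossy set may demand new witnesses forever, as the inclusion dependency of our running example does, so its chase need not terminate.

\begin{center}
\fbox{\parbox{0.92\textwidth}{\textsc{Lossy Implication}\\
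\emph{Input:} A lattice $\Lt$ given by its order, a lossy set $\Sigma$ of AEDs, and an AED $\sigma$.\\
\emph{Question:} Does every finite $\Lt$-relation that satisfies $\Sigma$ satisfy $\sigma$?}}
\end{center}

\subsection{Finite counter-examples}

We need three lemmas.
The first gives finite algebras in which any small part of the operation tables can be realized by terms.
Its existence statement also follows from \cite{GM}, see Section~\ref{sec:related}.
We give a direct construction.

\begin{lemma}\label{lem:free}
For every signature and every $k\ge1$, there is a finite algebra $M$ with the following property.
Every set of at most $k$ entries is respected by a map $\omega\colon M\to\T$ whose image is closed under subterms and has at most $k+1$ elements.
Moreover, $\log\log|M|$ is bounded by a polynomial in $k$, the number of symbols and their largest arity.
\end{lemma}

Fix an instance $(\Lt,\Sigma,\sigma)$ of size $N$.
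Thus $N$ bounds $|\Lt|$, $|\Sigma|$, and the numbers of variables and comparisons.
We use the signature with a constant $c_i$ for each universal variable $t_i$ of $\sigma$, and a symbol $F_{\delta,s}$ for each $\delta\in\Sigma$ and each existential variable $s$ of $\delta$.
The arity of $F_{\delta,s}$ is the number of universal variables of $\delta$.

Any algebra $M$ of this signature can be seen as a relation on the domain $M\times R$, by putting $a[A]=(a,A)$ for $a\in M$.
An \emph{application} is a pair $(\delta,\bar a)$, where $\delta\in\Sigma$ and $\bar a$ assigns elements of $M$ to the universal variables of $\delta$.
Its body and head are those of $\delta$, instantiated by $\bar a$ and by $s=F^M_{\delta,s}(\bar a)$.
Its entries are the $(F_{\delta,s},\bar a)$.

A set $P$ of applications \emph{lists} the comparisons in the heads of its members, together with those in the body of $\sigma$ instantiated by $\bar c^M$.
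Let $f_P$ be the least comparability function that makes all listed comparisons true.
For $u\ne v$, the value $f_P(u,v)$ is the join of the thresholds of the listed comparisons between $u$ and $v$, in either order.

A finite set $P$ is a \emph{derivation} if it can be ordered so that the body of each member is true under $f_Q$, where $Q$ is the set of its predecessors.
A finite union of derivations is a derivation.
We say that $P$ \emph{proves} $\sigma$ if $\bar c^M$ extends to a match of the head of $\sigma$ under $f_P$.

\begin{lemma}\label{lem:short}
There is a bound $K=2^{O(N\log N)}$ such that, if $\Sigma$ is lossy and a derivation in some algebra $M$ proves $\sigma$, then a derivation in $M$ with at most $K$ applications proves $\sigma$.
\end{lemma}

\begin{lemma}\label{lem:hard}
\textsc{Lossy Implication} is \NEXP-hard, even when $\Lt$ is a chain.
\end{lemma}

\begin{theorem}\label{thm:lossy}
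Let $\Lt$ be a finite lattice, $\Sigma$ a lossy set of AEDs, and $\sigma$ any AED.
If some $\Lt$-relation satisfies $\Sigma$ and violates $\sigma$, then a finite one does, with at most triply exponentially many tuples.
Moreover, \textsc{Lossy Implication} is \NEXP-complete.
\end{theorem}

\begin{proof}
Let $M$ be the algebra of Lemma~\ref{lem:free} for $k=N(K+1)$.
Let $P^*$ be the union of all derivations in $M$, which is a derivation because $M$ is finite.
An application whose body is true under $f_{P^*}$ can be appended to $P^*$, so it already belongs to $P^*$.
Hence the finite $\Lt$-relation $(M,f_{P^*})$ satisfies $\Sigma$.
We show that the following are equivalent:
\begin{enumerate}
\item[(a)] every $\Lt$-relation that satisfies $\Sigma$ satisfies $\sigma$;
\item[(b)] $(M,f_{P^*})$ satisfies $\sigma$;
\item[(c)] a derivation in $\T$ with at most $K$ applications proves $\sigma$, and the terms involved have at most $k+1$ distinct subterms altogether.
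\end{enumerate}
We have just seen that (a) implies (b).

Assume (b).
Since $\bar c^M$ matches the body of $\sigma$, the derivation $P^*$ proves $\sigma$.
By Lemma~\ref{lem:short}, so does a derivation $P$ with $|P|\le K$.
The entries of its members and those of the constants number at most $k$.
Let $\omega$ be given by Lemma~\ref{lem:free} for these entries.
Extend it by $\omega(a,A)=(\omega(a),A)$ and $\omega(\delta,\bar a)=(\delta,\omega(\bar a))$.
For $Q\subseteq P$, it sends the comparisons listed by $Q$ to comparisons listed by $\omega(Q)$.
Therefore
\[
f_Q(u,v)\le f_{\omega(Q)}(\omega(u),\omega(v))\qquad\text{for all }u,v.
\]
It follows that $\omega(P)$ is a derivation in $\T$ that proves $\sigma$, which gives (c).

Assume (c).
Let $(r,f)$ satisfy $\Sigma$, and take a match of the body of $\sigma$ in $r$.
We turn $r$ into an algebra.
The constants denote the tuples of the match.
If $\bar t$ matches the body of $\delta$, the values $F_{\delta,s}(\bar t)$ are chosen together so as to match its head.
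Otherwise they are arbitrary.
Let $e\colon\T\to r$ be the evaluation of terms, and put $e(a,A)=e(a)[A]$.
By induction on the initial segments $Q$ of the derivation, we have $f_Q(u,v)\le f(e(u),e(v))$.
Indeed, this inequality makes the body of the next application true in $r$, and then its head is true as well.
For the whole derivation, it shows that the match extends to the head of $\sigma$.
This gives (a).

If (a) fails, $(M,f_{P^*})$ is thus a finite counter-example, and its size is bounded by Lemma~\ref{lem:free}.
A certificate for (c), with shared subterms, has exponential size and can be checked in time polynomial in that size.
So the problem is in \NEXP, and Lemma~\ref{lem:hard} concludes the proof.
\end{proof}

\section{Application to classical dependencies}
\label{sec:robust}

From now on, $\Sigma$ is a set of classical embedded dependencies and $\sigma$ is one such dependency.

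\subsection{Robust implication}

Let $\Lt_n$ be the chain $0<1<\dots<n$, with $n\ge1$.
For a dependency $\delta$, let $\delta[i,j]$ be the AED obtained by replacing equality with $\approx_i$ in the body and with $\approx_j$ in the head.

\begin{definition}[graded relation]
An $\Lt_n$-relation is \emph{$n$-graded} if, for all values $u,v,w$ occurring in it and all $1\le i\le n$,
\[
u\approx_i v\ \text{ and }\ v\approx_i w\quad\Longrightarrow\quad u\approx_{i-1}w.
\]
It \emph{nearly satisfies} $\Sigma$ if it satisfies $\delta[i,i-1]$ for all $\delta\in\Sigma$ and $1\le i\le n$.
\end{definition}

\begin{definition}[robust implication]
We say that $\Sigma$ \emph{robustly implies} $\sigma$ if there is an $n$ such that every finite $n$-graded relation that nearly satisfies $\Sigma$ satisfies $\sigma[n,1]$.
\end{definition}

The conclusion $\sigma[n,1]$ is weak: its body is read with the strictest threshold and its head with the most lenient non-trivial one.
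For an FD $X\to A$ with $A\notin X$, it says exactly that the FD is \emph{possible} in the sense of \cite{NPV}.

\begin{theorem}\label{thm:main}
$\Sigma$ robustly implies $\sigma$ if and only if $\Sigma\models\sigma$.
Moreover, if $\Sigma\not\models\sigma$, then for every $n$ there is a finite $n$-graded relation that
\begin{enumerate}
\item nearly satisfies $\Sigma$,
\item satisfies $\delta[i,i]$ for every FD $\delta\in\Sigma$ and every $1\le i\le n$,
\item violates $\sigma[n,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\Sigma\not\models\sigma$, and fix $n$.
For $A,B,C\in R$, let $\tau_{ABC}$ be the dependency
\[
\forall t_1\forall t_2\forall t_3\ \bigl(t_1[A]=t_2[B]\wedge t_2[B]=t_3[C]\to t_1[A]=t_3[C]\bigr).
\]
Let $\Sigma_n$ contain, for $1\le i\le n$, all $\tau_{ABC}[i,i-1]$, all $\delta[i,i-1]$ with $\delta\in\Sigma$, and all $\delta[i,i]$ where $\delta\in\Sigma$ is an FD.
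The models of $\Sigma_n$ are the $n$-graded relations with properties 1 and 2.
An arc of $G(\Sigma_n)$ from $\delta[i,j]$ to $\delta'[i',j']$ requires $i'\le j\le i$.
All members of a cycle therefore have $j=i$, so they are abstract FDs.
Thus $\Sigma_n$ is lossy.

Take a relation that classically satisfies $\Sigma$ and violates $\sigma$.
Put $f(u,v)=n$ if $u=v$, and $f(u,v)=0$ otherwise.
This $\Lt_n$-relation satisfies $\Sigma_n$ and violates $\sigma[n,1]$.
By Theorem~\ref{thm:lossy}, a finite one does too.

Conversely, suppose that $\Sigma$ does not robustly imply $\sigma$.
For each $n$, choose a counter-example $r_n$ and a match $\bar c$ at which $\sigma[n,1]$ fails.
In $r_n$, let $E_j$ be $\approx_{n-j}$ for $0\le j\le n$, and let it contain all pairs for $j>n$.
For all $j\ge0$, the following hold:
\begin{itemize}
\item $E_j$ is reflexive and symmetric, and $E_j\circ E_j\subseteq E_{j+1}$;
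\item for $\delta\in\Sigma$, each match of its body under $E_j$ extends to its head under $E_{j+1}$;
\item $\bar c$ matches the body of $\sigma$ under $E_0$.
\end{itemize}
In addition, for $j<n$, the match $\bar c$ does not extend to the head of $\sigma$ under $E_j$.

These are first-order statements about the structure whose elements are the tuples, with constants $\bar c$ and a binary predicate ``$t[A]\mathrel{E_j}t'[B]$'' for all $j,A,B$.
Any finite number of them hold in $r_n$ for large $n$.
By compactness, one structure $S$ satisfies all of them for all $j$.
On $S\times R$, the relations $E_j$ form an increasing sequence, and their union $E$ is an equivalence relation.
Associate with $t\in S$ the tuple whose $A$-value is the $E$-class of $(t,A)$.
A finite conjunction of equalities is true of these tuples if and only if it is true under some $E_j$.
Hence they form a relation that satisfies $\Sigma$ and violates $\sigma$ at $\bar c$.
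So $\Sigma\not\models\sigma$.
\end{proof}

\begin{remark}
The chase is therefore sound and complete for robust implication.
This covers containment of constant-free conjunctive queries under $\Sigma$, since a containment is itself an embedded dependency.
Whether a given $n$ witnesses a robust implication is decidable, by Theorem~\ref{thm:lossy}.
As unrestricted implication is undecidable, the least such $n$ has no computable bound.
\end{remark}

\subsection{Comparabilities given by distances}

Let the values of a relation lie in a metric space.
A \emph{$\theta$-match} of a conjunction of equalities is an assignment that puts the two sides of each equality at distance at most $\theta$.
Fix $\lambda\ge1$.
The relation satisfies $\Sigma$ \emph{within $\eta$} if, for all $\delta\in\Sigma$ and $\theta\ge0$, each $\theta$-match of the body of $\delta$ extends to a $(\lambda\theta+\eta)$-match of its head.

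\begin{corollary}\label{cor:metric}
For every fixed $\lambda\ge1$, the following hold.
\begin{enumerate}
\item If $\Sigma\models\sigma$, there is a constant $\kappa$ such that, for all $\eta>0$ and $\theta\ge0$, in every finite metric relation that satisfies $\Sigma$ within $\eta$, each $\theta$-match of the body of $\sigma$ extends to a $\kappa\max(\theta,\eta)$-match of its head.
\item If $\Sigma\not\models\sigma$, then for every $\eta>0$ some finite metric relation satisfies $\Sigma$ within $\eta$ and has an exact match of the body of $\sigma$ that extends to no $1$-match of its head.
\end{enumerate}
\end{corollary}

\begin{proof}
For item 1, let $n$ witness the robust implication and put $\rho=\max(\theta,\eta)$.
Let $f(u,v)$ be the largest $i\in\{1,\dots,n\}$ such that $d(u,v)\le\rho(\lambda+1)^{n-i}$, or $0$ if there is none.
The relation is $n$-graded because $\lambda+1\ge2$, and it nearly satisfies $\Sigma$ because $\eta\le\rho$.
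It therefore satisfies $\sigma[n,1]$, and we can take $\kappa=(\lambda+1)^{n-1}$.

For item 2, it is enough to treat $\lambda=1$.
Take the relation of Theorem~\ref{thm:main}, and on its values put
\begin{equation}\label{eq:metric}
d(u,u)=0,\qquad d(u,v)=n+1-f(u,v)\quad\text{for }u\ne v.
\end{equation}
For distinct $u,v,w$ we have $d(u,w)\le\max(d(u,v),d(v,w))+1$, and non-zero distances are at least $1$.
So $d$ is a metric.
Consider a $\theta$-match of a body of $\Sigma$, and let $\theta'=\max(1,\lfloor\theta\rfloor)$.
If $\theta'\le n$, it is a match at level $n+1-\theta'$, so it extends to a $(\theta'+1)$-match of the head.
Otherwise any extension will do, as all distances are at most $n+1$.
Thus $\Sigma$ holds within $2$.
The body of $\sigma$ has a $1$-match, each extension of which has a distance $n+1$ in the head.

It remains to make this match exact.
Its $b$ equalities define a graph on the cells of the relation, that is, on the pairs (tuple, attribute).
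Give all cells of a connected component the value of one of them.
Each value moves by at most $b$, so distances between cells change by at most $2b$.
Now $\Sigma$ holds within $4b+2$, the match is exact, and each of its extensions has a distance at least $n+1-2b$ in the head.
Multiply $d$ by $\eta/(4b+2)$ and take $n$ large enough.
\end{proof}

\subsection{Transitive comparabilities}

An $n$-graded relation is \emph{transitive} if every $\approx_i$ is an equivalence relation on its values.
This is the case when values are compared through a hierarchy, or by an ultrametric.
We say that $\Sigma$ \emph{transitively implies} $\sigma$ if the definition of robust implication holds when restricted to transitive relations.

Let $R=\{A,B,C\}$.
The following set $\sg$ describes the multiplication table of a semigroup:
\begin{itemize}
\item totality: $\forall t_1\forall t_2\exists s\ (s[A]=t_1[X]\wedge s[B]=t_2[Y])$, for all $X,Y\in R$;
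\item the FD $AB\to C$;
\item associativity: for all $t_1,\dots,t_4$, the equalities
\[
t_1[C]=t_2[A],\ \ t_1[B]=t_3[A],\ \ t_2[B]=t_3[B],\ \ t_1[A]=t_4[A],\ \ t_3[C]=t_4[B]
\]
imply $t_2[C]=t_4[C]$.
\end{itemize}

\begin{theorem}\label{thm:trans}
The set of dependencies transitively implied by $\sg$ is not recursively enumerable.
\end{theorem}

\begin{proof}
A quasi-identity states that finitely many equations between words imply another one.
By a theorem of Gurevich \cite{Gur}, it is undecidable whether a quasi-identity holds in all finite semigroups.
Failures can be enumerated, so the valid quasi-identities are not recursively enumerable.

By naming subwords and identifying variables, we may assume that the premises have the form $xy=z$ and that the conclusion is $x_0=y_0$, all between variables.
Adding premises $xx=x'$ with $x'$ new, we may also assume that each variable occurs in a premise.
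We associate with the quasi-identity a dependency $\sigma$.
It has one universal tuple variable for each premise $xy=z$, whose cells $A,B,C$ stand for $x,y,z$.
Its body equates any two cells that stand for the same variable.
We choose one cell for each variable, and the head equates the cells chosen for $x_0$ and $y_0$.

If the quasi-identity fails in a finite semigroup, equip its multiplication table with the comparability that is $n$ on equal values and $0$ elsewhere.
For every $n$, this transitive relation nearly satisfies $\sg$ and violates $\sigma[n,1]$.

Now suppose that the quasi-identity holds in all finite semigroups.
Let $n\ge5$, and let $r$ be a finite transitive $n$-graded relation that nearly satisfies $\sg$.
We show that $r$ satisfies $\sigma[n,1]$, which will complete the reduction.
Let $V$ be the set of its values, and write $\equiv_j$ for $\approx_{n-j}$.
Fix a match of the body of $\sigma$ under $\equiv_0$, and let $\hat x$ be the value of the cell chosen for $x$.

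By totality, for $u,v\in V$ we can choose a tuple $s_{u,v}$ with $s_{u,v}[A]\equiv_1u$ and $s_{u,v}[B]\equiv_1v$.
Define a product on $V$ by $uv=s_{u,v}[C]$.
Transitivity and the FD give
\begin{equation}\label{eq:mult}
u\equiv_j u'\ \text{ and }\ v\equiv_j v'\quad\Longrightarrow\quad uv\equiv_{j+1}u'v'
\qquad(1\le j<n).
\end{equation}
They also give $\hat x\hat y\equiv_2\hat z$ for each premise $xy=z$.
Associativity, applied to $s_{u,v}$, $s_{uv,w}$, $s_{v,w}$ and $s_{u,vw}$, gives $(uv)w\equiv_2u(vw)$.
Call the pairs $(\hat x\hat y,\hat z)$ and $((uv)w,u(vw))$ \emph{basic}.
Let $\sim$ be the equivalence relation generated by the pairs
\[
(a,b),\qquad(ua,ub),\qquad(av,bv),\qquad((ua)v,(ub)v),
\]
where $(a,b)$ is basic and $u,v\in V$.
By \eqref{eq:mult}, these pairs lie in $\equiv_4$.
Since $\equiv_4$ is transitive, it contains $\sim$.

We claim that $\sim$ is a congruence.
It suffices to multiply a generating pair by $w\in V$ on either side.
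For $(a,b)$, and for $(ua,ub)$ multiplied on the right, the result is a generating pair.
The five other cases are brought back to generating pairs by
\begin{gather*}
w(ua)\sim(wu)a,\qquad (av)w\sim a(vw),\qquad w(av)\sim(wa)v,\\
((ua)v)w\sim(ua)(vw),\qquad w((ua)v)\sim(w(ua))v\sim((wu)a)v,
\end{gather*}
and by the same relations with $b$ in place of $a$.
Each of these steps is, up to order, a basic pair or a basic pair multiplied on the right.
This proves the claim.

The quotient $V/{\sim}$ is thus a finite semigroup in which the premises hold.
Hence $\hat x_0\sim\hat y_0$, so $\hat x_0\approx_{n-4}\hat y_0$ and $r$ satisfies $\sigma[n,1]$.
\end{proof}

\subsection{A dichotomy for triangular norms}

Fuzzy relational models weaken transitivity by means of a \emph{continuous t-norm}.
This is a continuous, commutative, associative and non-decreasing operation $\otimes$ on $[0,1]$ with unit $1$.
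A \emph{$\otimes$-similarity} is a symmetric map $\simi\colon D\times D\to[0,1]$ such that
\[
\simi(u,u)=1\qquad\text{and}\qquad\simi(u,w)\ge\simi(u,v)\otimes\simi(v,w).
\]
We use the notation $\delta[\alpha,\beta]$ with real thresholds.
A relation satisfies $\Sigma$ \emph{up to $\eta$} if it satisfies $\delta[\alpha,\alpha-\eta]$ for all $\delta\in\Sigma$ and $\alpha\in[0,1]$.
We write $\Sigma\models_\otimes\sigma$ if, for every $\varepsilon>0$, there is $\eta>0$ such that every finite relation with a $\otimes$-similarity that satisfies $\Sigma$ up to $\eta$ satisfies $\sigma[1-\eta,1-\varepsilon]$.
An \emph{idempotent} is a number $a$ with $a\otimes a=a$.

\begin{theorem}\label{thm:tnorm}
Let $\otimes$ be a continuous t-norm.
\begin{enumerate}
\item If some interval $[a,1)$ with $a<1$ contains no idempotent, then $\Sigma\models_\otimes\sigma$ if and only if $\Sigma\models\sigma$.
\item Otherwise, $\{\sigma\mid\sg\models_\otimes\sigma\}$ is not recursively enumerable.
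\end{enumerate}
\end{theorem}

\begin{proof}
We begin with a construction used in both items.
Given $n$ and $\varepsilon$, continuity provides numbers $1-\varepsilon\le\alpha_1<\dots<\alpha_n<1$ in $[0,1]$ with $\alpha_{i+1}\otimes\alpha_{i+1}\ge\alpha_i$.
Let $\eta>0$ be smaller than $1-\alpha_n$ and than all differences $\alpha_{i+1}-\alpha_i$.
In a relation that satisfies $\Sigma$ up to $\eta$, let $f(u,v)$ be the number of $i$ with $\alpha_i\le\simi(u,v)$.
We obtain an $n$-graded relation that nearly satisfies $\Sigma$.
If it satisfies $\sigma[n,1]$, the original relation satisfies $\sigma[1-\eta,1-\varepsilon]$.

We prove item 1.
By this construction and Theorem~\ref{thm:main}, $\Sigma\models\sigma$ implies $\Sigma\models_\otimes\sigma$.
Suppose that $\Sigma\not\models\sigma$.
Put $\varepsilon=1-a$ and let $\eta>0$.
Powers below are taken with respect to $\otimes$, with $\beta^0=1$.
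By uniform continuity, there is $\beta<1$ such that $x\otimes\beta^2\ge x-\eta$ for all $x$.
In particular, $\beta\ge1-\eta$.
The powers of $\beta$ decrease to an idempotent smaller than $1$, hence smaller than $a$.
Choose $n$ with $\beta^{n+1}<a$.

Take the relation of Theorem~\ref{thm:main} with the metric \eqref{eq:metric}, and put $\simi(u,v)=\beta^{d(u,v)}$.
The triangle inequality makes this a $\otimes$-similarity.
Since $\Sigma$ holds within $2$ for $d$ and $\lambda=1$, it holds up to $\eta$ for $\simi$.
The body of $\sigma$ has a match with similarities at least $\beta$, and each extension has a similarity $\beta^{n+1}<1-\varepsilon$ in the head.
Hence $\Sigma\not\models_\otimes\sigma$.

We move to item 2.
Let $\sigma$ encode a quasi-identity as in the proof of Theorem~\ref{thm:trans}.
The $\alpha_i$ can now be chosen idempotent, which makes the $n$-graded relation transitive.
If the quasi-identity holds in all finite semigroups, that proof with $n=5$ gives $\sg\models_\otimes\sigma$.
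If it fails in a finite semigroup, the multiplication table with the $\{0,1\}$-valued similarity of equality shows that $\sg\not\models_\otimes\sigma$.
\end{proof}

The {\L}ukasiewicz and product t-norms fall under item 1, and the G\"odel t-norm $\min$ under item 2.
Table~\ref{tab:summary} collects the results of this section.

\begin{table}[ht]
\centering
\begin{tabular}{l|l}
Comparabilities & Implication on finite relations\\\hline
Exact equality, no loss & not r.e. \cite{CV,Mit}\\
Transitive, on chains & not r.e. (Theorem~\ref{thm:trans})\\
t-norm with idempotents accumulating at $1$ & not r.e. (Theorem~\ref{thm:tnorm})\\
Transitive up to one step, on chains & given by the chase (Theorem~\ref{thm:main})\\
Arbitrary metrics & given by the chase (Corollary~\ref{cor:metric})\\
Any other continuous t-norm & given by the chase (Theorem~\ref{thm:tnorm})
\end{tabular}
\caption{Classical finite implication (first line) and its robust versions}
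\label{tab:summary}
\end{table}

\section{Related work}
\label{sec:related}

Comparability functions, realities, abstract FDs and possible FDs are due to Nourine, Petit and Vilmin \cite{NPV}.
Their completeness theorem concerns abstract FDs, for which two-tuple counter-examples suffice.
Inference has also been studied for matching dependencies \cite{FJLM}, differential dependencies \cite{SC} and FDs over domains with similarities \cite{BeV}.
These constraints compare pairs of tuples and demand no witnesses.
Similarity inclusion dependencies do demand witnesses, and their discovery is studied in \cite{KPN}.
For the $g_3$-error of an FD, symmetry and transitivity together make computation easy \cite{VFPS}.
For implication, Theorem~\ref{thm:trans} shows that transitivity has the opposite effect.

The agreement of finite and unrestricted reasoning is known as finite controllability.
With exact equality, it holds for query answering under inclusion dependencies \cite{Ros}, guarded rules \cite{BGO}, and joinless and sticky rules \cite{GM}.
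See \cite{LOT} for recent work on rules of bounded derivation depth.
Any such result must restrict the dependencies, as our running example shows.
Theorem~\ref{thm:main} applies to sets that are not finitely controllable and whose derivations have no bound.

The closest technical predecessor is the theorem of Gogacz and Marcinkowski that joinless rules are finitely controllable \cite[Theorem 3]{GM}.
Applied to the rules stating that each function symbol has a value on all arguments, it yields algebras as in Lemma~\ref{lem:free}, apart from the size bound.
The strategy of combining such a structure with a bound on derivations is the one they use for sticky rules.
The counters in our construction play the role of the digraphs of large girth in which every small set of vertices is dominated.
These digraphs were obtained by Anbalagan et al.\ \cite{AHL} from a theorem of Haight \cite{Hai}, and such digraphs have recently been used to build finite models in \cite{Fra}.
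The encoding of word problems by dependencies is classical \cite{GL,Mit}.
The additional step in Theorem~\ref{thm:trans} is to extract an exact semigroup from an approximate one at a constant loss.

Kenig and Suciu \cite{KS} ask when an exact implication gives a linear bound between degrees of violation, with degrees measured by entropy.
Corollary~\ref{cor:metric} answers the metric counterpart of this question for all constant-free embedded dependencies.
Approximate satisfaction of identities in a given metric space is studied by Taylor \cite{Tay}, and approximation by finite metric structures by Goldbring and Lopes \cite{GoL}.
We know of no earlier result that identifies an approximate finite implication with unrestricted implication for arbitrary embedded dependencies.

\section{Conclusion}
\label{sec:conclusion}

We have determined which implications between constant-free embedded dependencies survive on finite relations when equality is graded and each dependency may lose a step.
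They are the implications that the chase derives.
Under exact transitivity, no effective proof procedure is both sound and complete.

Our results quantify over all comparability functions of a given kind, and several questions remain for particular ones.
The counter-examples of Corollary~\ref{cor:metric} can be realized by vectors with the maximum norm, as every finite metric can, but their dimension is not bounded.
We do not know whether they can be realized with Euclidean or Hamming distances, even in unbounded dimension.
It would also be useful to know whether the triply exponential bound of Theorem~\ref{thm:lossy} is optimal, and how many steps are lost for specific classes such as join dependencies.

\appendix
\section{Proofs of Section~\ref{sec:lossy}}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
Let $m\ge1$ bound the arities.
A set of entries can fail to be realized by terms because of a cycle or because of a clash of symbols.
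We use counters to avoid the first and trees to avoid the second.

\emph{Counters.}
Let $W$ be the set of non-empty words of length at most $k$ over $\{1,\dots,m\}$.
Let $H$ be the set of maps from $W$ to $\mathbb{Z}/(k+1)\mathbb{Z}$.
For a symbol $F$ of arity $p$ and a word $iw\in W$ with first letter $i$, put
\[
F^H(h_1,\dots,h_p)(iw)=
\begin{cases}
h_i(wi)+1&\text{if }i\le p,\\
0&\text{otherwise.}
\end{cases}
\]
Draw an arc labelled $i$ from the $i$-th argument of each entry of $H$ to its value.
Suppose that $h^0,h^1,\dots,h^g=h^0$ is a closed walk with labels $i_1,\dots,i_g$, where $1\le g\le k$.
Following it backwards rotates the word one letter at a time:
\[
h^g(i_gi_{g-1}\cdots i_1)=h^{g-1}(i_{g-1}\cdots i_1i_g)+1=\dots=h^0(i_gi_{g-1}\cdots i_1)+g.
\]
Then $k+1$ divides $g$, which is impossible.
So $H$ has no closed walk of length between $1$ and $k$.

\emph{Trees.}
Put $\ell=k(m+1)$.
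Let $M$ be the set of rooted ordered trees of depth at most $\ell$ in which each node has at most $m$ children and is labelled by a symbol and an element of $H$.
For $a\in M$, let $h(a)\in H$ be the element at its root, and let $a|j$ be its truncation at depth $j$.
The tree $F^M(a_1,\dots,a_p)$ has root label
\[
\bigl(F,\ F^H(h(a_1),\dots,h(a_p))\bigr)
\]
and subtrees $a_1|(\ell-1),\dots,a_p|(\ell-1)$.
We have $|W|\le(m+1)^k$, and there are at most $(m+1)^\ell$ possible positions for a node.
This gives the bound on $|M|$.

\emph{Realizing entries.}
Let $S$ be a set of at most $k$ entries of $M$, which we may assume non-empty.
Let $V$ be the set of their arguments and values, so that $|V|\le\ell$.
For $0\le j\le\ell$, partition $V$ according to the truncation $a|j$.
Each of these $\ell+1$ partitions refines the previous one and has between $1$ and $\ell$ classes.
Hence the partitions for $j-1$ and $j$ coincide for some $j\ge1$.
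Let $\equiv$ be the corresponding equivalence relation.

If two entries $(F,\bar a)$ and $(F',\bar b)$ of $S$ have equivalent values, these values agree to depth $j$.
Then $F=F'$, and $a_i$ and $b_i$ agree to depth $j-1$.
So $a_i\equiv b_i$ for all $i$.

For each entry of $S$, draw an arc from the class of each argument to the class of the value.
A simple cycle in this digraph visits only classes that contain values, so its length is at most $k$.
Since $h$ is constant on classes, it would give a closed walk of the same length in $H$.
The digraph is therefore acyclic.

Fix a constant $c$, and define $\omega$ class by class in a topological order.
A class that contains the value of an entry $(F,\bar a)\in S$ is sent to $F(\omega(\bar a))$.
By the above, this term does not depend on the choice of the entry.
All other elements of $M$ are sent to $c$.
This map respects $S$, and its image has the required properties.
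\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Let $P$ be a derivation that proves $\sigma$, with a fixed admissible order.
Suppose that a comparison $u\approx_xv$ is true under $f_Q$, where $Q\subseteq P$.
We select at most $N$ members of $Q$ that suffice to make it true.
If $u=v$, we select none.
Otherwise, take an inclusion-minimal family of comparisons between $u$ and $v$, listed by $Q$, whose thresholds have a join at least $x$.
By minimality, these thresholds are distinct, and each of them feeds $x$: take for $z$ the join of the others.
For each comparison of the family that does not come from the body of $\sigma$, select a member of $Q$ that has it in its head.

For $\alpha\in P$, make this selection for each comparison in its body, with $Q$ the set of predecessors of $\alpha$.
Call the selected applications the \emph{parents} of $\alpha$.
There are at most $N^2$ of them.
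The closure $P_\alpha$ of $\{\alpha\}$ under taking parents is a derivation.
If an application of $\delta'$ is a parent of an application of $\delta$, then $G(\Sigma)$ has an arc from $\delta'$ to $\delta$.

Number the strongly connected components of $G(\Sigma)$ from $1$ in a topological order.
Put $K_0=0$ and $K_i=2N(1+N^2K_{i-1})$.
We prove by induction on $i$ that $|P_\alpha|\le K_i$ whenever the dependency $\delta$ of $\alpha$ lies in component $i$.

Let $Z$ be the set of members of $P_\alpha$ whose dependency lies in component $i$.
Passing to a parent never increases the component number, so each member of $Z$ is reached from $\alpha$ through members of $Z$.
If $\delta$ lies on no cycle, then $Z=\{\alpha\}$.
Otherwise, since $\Sigma$ is lossy, component $i$ consists of abstract FDs.
An abstract FD applied to $(a,b)$ only compares values $(a,A)$ and $(b,A)$.
If one of its parents is also an application of an abstract FD, that parent is therefore applied to $(a,b)$ or $(b,a)$.
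In both cases, $|Z|\le2N$.
Every other member of $P_\alpha$ belongs to some $P_\beta$, where $\beta$ is a parent of a member of $Z$ and lies in an earlier component.
Hence $|P_\alpha|\le2N+2N\cdot N^2K_{i-1}=K_i$.

Finally, make the selection with $Q=P$ for each comparison in a match of the head of $\sigma$ that extends $\bar c^M$.
The union of the $P_\alpha$ over the selected $\alpha$ is a derivation that proves $\sigma$.
It has at most $K=N^2K_N=2^{O(N\log N)}$ members.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
The following problem is \NEXP-hard \cite{LMPS}.
We are given a finite set $I$ of facts, a Boolean conjunctive query $q$, and a finite set $\Gamma$ of tuple-generating dependencies over several predicates.
The digraph with arcs from the body predicates to the head predicates of each rule is acyclic.
The question is whether every model of $I$ and $\Gamma$ satisfies $q$.
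As usual, we assume that $I$ and the rule bodies are non-empty and that arities are positive.
We also assume that $\Gamma$ and $q$ have no constants: a constant $c$ is replaced by a variable $v$ and an atom $U_c(v)$ in the body or query, and the fact $U_c(c)$ is added to $I$.

Give each predicate $U$ a level $\ell(U)\in\{1,\dots,n\}$, so that in each rule all body predicates are above all head predicates.
Let $R$ have an attribute $\mathit{Id}$, and an attribute $A_{U,j}$ for each position $j$ of each predicate $U$.
Translate an atom $U(v_1,\dots,v_p)$ into
\[
\bigwedge_{j=1}^p\ w[A_{U,j}]\approx_{\ell(U)}v_j[\mathit{Id}],
\]
where $w$ is a new tuple variable, universal for a body atom and existential for a head atom.
This turns $\Gamma$ into a set $\Sigma$ of AEDs over the chain $0<\dots<n$.
The least body threshold strictly decreases along each arc of $G(\Sigma)$, so $\Sigma$ is lossy.
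Let $\sigma$ be the translation of the rule $I\to q$, in which the constants of $I$ are read as universal variables.

Every relation $r$ with a comparability function into this chain defines a structure on the set $r$.
An atom holds in it if its translation holds for some $w\in r$.
The structure satisfies a rule if and only if $r$ satisfies its translation.
So if $I$ and $\Gamma$ entail $q$, every model of $\Sigma$ satisfies $\sigma$.

Conversely, let $J$ be a model of $I$ and $\Gamma$ in which $q$ fails.
We may take $J$ finite, since the chase terminates for acyclic rules.
Create one tuple for each element and each fact of $J$, with pairwise distinct values.
For a fact $w=U(v_1,\dots,v_p)$, let $w[A_{U,j}]$ and $v_j[\mathit{Id}]$ compare at level $\ell(U)$.
Let all other pairs of distinct values compare at level $0$.
The structure so defined is $J$ together with isolated elements.
Hence this finite relation satisfies $\Sigma$ and violates $\sigma$.
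\end{proof}

\end{document}
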